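# Trading Tightness for Time in the Verification of Tree Ensembles with Nonnegative Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tight a robustness certificate for a tree ensemble can be within a given running time. We consider axis-parallel trees with nonnegative leaf values, which covers the share of wrong votes in a random forest. With $d$ features, the worst-case score of such an ensemble is a maximum weight clique in a graph of boxicity at most $d$. For $N$ leaves, exact methods take time $N^{\Theta(d)}$, and bounds obtained by merging a few trees can be loose by a factor that grows with the number of trees.

We show that the worst-case score over any $\ell_p$ ball can be bounded within any factor $\rho\ge2$ in deterministic time $d^{O(1)}N^{O(1+d/\log\rho)}$. Under Gap-ETH, this exponent is optimal up to a constant factor. The algorithm approximates the ensemble by a maximum of single trees. For fixed $d$ and $t>1$, trees with $\tilde O(N^t)$ leaves in total achieve the factor $(t/(t-1))^{d-1}$. We prove unconditionally that, in the worst case, no such representation of this size improves the factor by more than $33d^3$. Finally, for $\ell_\infty$ balls, every fixed factor $\rho>1$ can be achieved with an exponent below $d/2$ when $d$ is a sufficiently large constant.

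## 1 Introduction

Small input perturbations can change the prediction of a tree ensemble, and deciding whether such a perturbation exists is NP-complete [14]. Verifiers for large models therefore settle for a bound on the worst-case score. Their usefulness depends on how far this bound is from the truth.

Chen, Zhang, Si, Li, Boning and Hsieh [11] identified the geometry of the problem. Each leaf is a box, so the worst-case score is a maximum weight clique in a graph whose boxicity is at most the number of features $d$. This gives exact verification in time $N^{O(d)}$ for $N$ leaves. For larger problems they proposed a multi-level algorithm, which merges groups of trees and can be stopped at any level.

Between these two extremes, boxicity has given little guarantee of tightness. Suppose there are $K$ trees with $n$ leaves each. Merging $G$ of them can create $n^{\min(G,d)}$ cells. Yet the sum of the group maxima can exceed the optimum by a factor $K/G$, as happens when all positive leaves are disjoint and have equal values. Two questions remain:

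- Does bounded boxicity give a bound whose tightness is independent of the size of the ensemble, in time whose exponent is independent of $d$?
- What is the best tightness that a given running time can buy?

We answer both questions for ensembles with nonnegative leaves. A factor $\rho\ge2$ can be guaranteed in time $d^{O(1)}N^{O(1+d/\log\rho)}$ (Theorem 2). In particular, polynomial time gives the factor $2^d$ for any number of trees of any depth. Under the Gap Exponential Time Hypothesis (Gap-ETH), no algorithm improves this exponent by more than a constant factor (Theorem 6).

These results rest on a structural theorem: a sum of trees is close to a maximum of trees, each of which can be verified in linear time. For fixed $d$, total size $\tilde O(N^t)$ gives the factor

$$\Big(\frac{t}{t-1}\Big)^{d-1}$$

(Theorem 1). This is optimal up to a factor $33d^3$ for every real $t>1$, with no complexity assumption (Theorem 5). We also treat factors close to one, for box-shaped perturbation sets and large fixed $d$ (Theorem 3). With weaker bounds, we treat graphs given without their boxes (Theorem 4).

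All results are worst-case bounds, and we report no experiments. The sharp constant concerns the size of the representation. For arbitrary algorithms we determine the exponent only up to a constant factor.

## 2 Background and Related Work

**Robustness verification.** An ensemble has $N\ge2$ leaves in total. Leaf $b$ has a box $B^b=I^b_1\times\dots\times I^b_d$, where $I^b_i=(l^b_i,r^b_i]$, and a value $v_b\ge0$. The score is

$$f(x)=\sum_b v_b\,\mathbf 1[x\in B^b].$$

Our algorithms use only this formula, so they apply to any $N$ boxes with nonnegative weights. For a random forest and a label $y_0$, let $f$ be the share of the vote, hard or soft, that goes to other labels. The prediction can differ from $y_0$ only where $f\ge1/2$.

Let $S$ be a nonempty perturbation set, and let $v^*=\max_{x'\in S}f(x')$. We assume that for any box we can, in time $d^{O(1)}$, find a point of $S$ in it or report that there is none. Boxes and $\ell_p$ balls have this property. A **$\rho$-verifier** returns a point $\hat x\in S$ and a number $\bar v$ with

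$$v^*\le\bar v\le\rho f(\hat x).\tag{1}$$

It thus gives a sound bound together with an attack that shows how tight the bound is.

Nonnegativity is needed for a multiplicative guarantee. With signed leaves one can subtract the decision threshold, and any finite factor then decides the exact problem. For a signed ensemble $\sum_kT_k$ and a test point $x$, our bounds still apply to the one-sided increase $\sum_k\max(T_k(x')-T_k(x),0)$.

We write $\log$ for $\log_2$ and count arithmetic operations at unit cost. The notation $\tilde O$ hides powers of $\log N$ that depend on the fixed parameters.

**Verification of tree-based models.** A single tree can be verified in linear time, for $\ell_\infty$ [11] and for other norms [18]. Ensembles have been handled by integer programming [14], tree-wise bounds [2], merging [11], abstract interpretation [17] and anytime search [12]. Another line of work restricts training so that verification becomes easy [6, 7]. We know of no method for unrestricted ensembles with a guarantee comparable to Theorem 2.

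**Cliques of boxes.** Graphs of boxicity $d$ have $N^{O(d)}$ maximal cliques; see [9]. When the boxes are given, maximum weight clique is the weighted depth problem. For fixed $d\ge3$, Chan [8] solves it in time $O(N^{d/2})$, following Overmars and Yap [16].

Bhore and Chan [5] use divide and conquer with polynomial fan-out to trade constant factors for time in other problems on boxes. The same device applies to depth: decompose each box in segment trees of fan-out $N^{(t-1)/d}$, and treat each tuple of levels separately. For $t\le d$ this gives a factor of about $(d/(t-1))^d$ in time $\tilde O(N^t)$. So the existence of some constant factor for fixed $d$ follows from standard ideas, and our contribution is the rate. At $t=d/10$, for example, the standard factor is about $10^d$, whereas ours tends to $e^{10}$.

Our trees cut one coordinate after another, as in [16], and use multiplicative reweighting in the spirit of [8, 10]. The new ingredients are a bound on the total precision that one box can demand over all coordinates, and a random allocation of precision that meets this demand.

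## 3 Proposed Algorithm

We first reduce verification to building a family of single trees. We then build one tree for each way of dividing a precision budget among the features, and show that a random division preserves a large share of the score.

### 3.1 Verifying an Ensemble through Single Trees

**Definition 1.** A *$\rho$-cover* of $f$ is a family $\mathcal G$ of axis-parallel decision trees such that, for all $x\in\mathbb R^d$,

$$\max_{g\in\mathcal G}g(x)\le f(x)\le\rho\max_{g\in\mathcal G}g(x).$$

Its *size* is the total number of leaves.

A cover depends on neither the test point nor the norm.

**Lemma 1.** *A $\rho$-cover of size $M$ gives a $\rho$-verifier with running time $d^{O(1)}M$.*

*Proof.* Among the leaves that meet $S$, take one of largest value $u$, and let $\hat x$ be a point of $S$ in it. Then $f(\hat x)\ge u$, and $f\le\rho u$ on $S$. Return $\hat x$ and $\bar v=\rho u$. ∎

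A cover also bounds the robust radius. Let $r_\beta=\inf\{\|x'-x\|_p:f(x')\ge\beta\}$, and let $\underline r$ be the distance from $x$ to the nearest leaf of the cover with value at least $1/(2\rho)$. Definition 1 gives

$$r_{1/(2\rho)}\le\underline r\le r_{1/2}.$$

For a forest, $\underline r$ is therefore a certified radius. It is at least the radius at which a $1/(2\rho)$ share of the vote can first be corrupted.

### 3.2 Building One Tree by Reweighting the Leaves

Fix a *level vector* $\ell\in\mathbb Z_{\ge0}^d$. We build a tree $g_\ell$ in $d$ stages. Stage $i$ splits feature $i$ into intervals, which can be done by binary splits without changing the number of leaves.

Every node carries auxiliary weights $w_b\ge0$, unrelated to the values $v_b$. At the root, $w_b=1$ for all $b$. A node with total weight $W=\sum_bw_b=0$ becomes a leaf of value zero. At any other node of stage $i$, define

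$$\phi(z)=\frac1W\sum_bw_b\big(\mathbf 1[l^b_i<z]+\mathbf 1[r^b_i<z]\big)\in[0,2].$$

The *level-$k$ cells* are the nonempty level sets of $\lfloor2^k\phi\rfloor$. They are intervals, there are at most $2^{k+1}+1$ of them, and each level refines the previous one.

The node has one child for each level-$\ell_i$ cell $J$. Let $J_0\supseteq\dots\supseteq J_{\ell_i}=J$ be the cells of levels $0,\dots,\ell_i$ that contain $J$. The child receives the weights

$$w'_b=w_b\,\mathbf 1[I^b_i\cap J\ne\emptyset]\Big(1+\sum_{k<\ell_i}2^k\,\mathbf 1[J_k\not\subseteq I^b_i]\Big).\tag{2}$$

In words, a box that meets $J$ has its weight doubled for each coarser level whose cell it does not contain. After stage $d$, a leaf with region $R$ receives the value $\sum_{b:\,R\subseteq B^b}v_b$. Since the values are nonnegative, $g_\ell\le f$ everywhere.

Now fix a point $x$ and a box $B^b$ containing it. The weight $w_b$ stays positive along the path of $x$. At the stage-$i$ node of this path, let $a_i$ be the least $k$ such that the level-$k$ cell of $x_i$ lies in $I^b_i$. We call $a_i$ the *demand* of $b$ at stage $i$. It depends on $\ell$ only through $\ell_1,\dots,\ell_{i-1}$. The $i$-th side of the leaf containing $x$ lies in $I^b_i$ exactly when $\ell_i\ge a_i$.

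A single demand can be about $\log N$. The next lemma shows that the precision a box uses over all $d$ stages together is not much larger.

**Lemma 2.** *The tree $g_\ell$ has at most $3^d2^{\sum_i\ell_i}$ leaves. For every $x\in B^b$, the demands are finite and satisfy*

$$2^{\sum_i\min(a_i,\ell_i)}\le N\prod_i(1+\ell_i).$$

*Proof.* The size bound follows from $2^{k+1}+1\le3\cdot2^k$.

Consider a level-$k$ cell $J_k$ at some node. If $I^b_i$ meets $J_k$ without containing it, then the term of $b$ in $\phi$ increases by at least $w_b/W$ across $J_k$. All terms are nondecreasing, and $\phi$ increases by less than $2^{-k}$ across $J_k$. Hence such boxes have total weight less than $2^{-k}W$. In particular, a box of positive weight has finite demand.

Summing (2) over $b$ now gives

$$\sum_bw'_b\le W+\sum_{k<\ell_i}2^k\cdot2^{-k}W=(1+\ell_i)W.$$

So the total weight after stage $d$ is at most $N\prod_i(1+\ell_i)$. Along the path of $x$, stage $i$ multiplies $w_b$ by exactly $2^{\min(a_i,\ell_i)}$. The final weight of $b$ is at most the final total. ∎

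### 3.3 Dividing the Precision among the Features

Different boxes need precision in different features, and each demand depends on the levels chosen earlier. A uniformly random division of the budget handles both difficulties.

**Lemma 3.** *Let $0<A<L$ be integers, and let $\Lambda$ be the set of vectors in $\mathbb Z_{\ge0}^q$ with sum $L$. Let $a_i=a_i(\ell_1,\dots,\ell_{i-1})$ be nonnegative integers such that $\sum_i\min(a_i,\ell_i)<A$ for every $\ell\in\Lambda$. Then at least a $(1-A/L)^{q-1}$ fraction of the vectors in $\Lambda$ satisfy $\ell_i\ge a_i$ for all $i$.*

*Proof.* Take $z\in\mathbb Z^q_{\ge0}$ with sum $L-A$. Define $\ell_i=a_i+z_i$ successively for $i<q$, and set $\ell_q=L-\sum_{i<q}\ell_i$.

We show by induction that $a_1+\dots+a_i<A$. Suppose this holds for $i-1$. The remaining budget is

$$h=L-\sum_{j<i}\ell_j\ \ge\ A-\sum_{j<i}a_j>0.$$

The hypothesis, applied to $(\ell_1,\dots,\ell_{i-1},h,0,\dots,0)\in\Lambda$, gives

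$$\min(a_i,h)<A-\sum_{j<i}a_j\le h.$$

So the minimum equals $a_i$, which completes the induction. For $i=q$ we also get $\ell_q=h>a_q$.

Thus $\ell$ lies in $\Lambda$ and meets every demand. The map $z\mapsto\ell$ is injective, because $z_1,\dots,z_{q-1}$ can be recovered in order. The fraction of good vectors is therefore at least

$$\binom{L-A+q-1}{q-1}\Big/\binom{L+q-1}{q-1}=\prod_{j=1}^{q-1}\frac{L-A+j}{L+j}\ge\Big(1-\frac AL\Big)^{q-1}.\qquad∎$$

> **Algorithm 1: Verification by a cover**
>
> **Input:** the boxes and values of the leaves, a number $t>1$, and a set $S$.
>
> 1. Let $A$ be the least positive integer with $2^A>N(1+\lceil tA\rceil)^d$. Set $L=\lceil tA\rceil$.
> 2. For every level vector $\ell$ with sum $L$, build $g_\ell$ using (2).
> 3. Among all leaves that meet $S$, find one of largest value $u$, and a point $\hat x\in S$ in it.
> 4. Return $\hat x$ and $\bar v=(t/(t-1))^{d-1}u$.

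**Theorem 1.** *Fix $d\ge1$ and a real $t>1$. Every ensemble with $N$ nonnegative leaves on $d$ features has a $(t/(t-1))^{d-1}$-cover of size $\tilde O(N^t)$. The cover can be built deterministically in time $\tilde O(N^t)$.*

*Proof.* Fix $x\in B^b$. By Lemma 2 and the choice of $A$, the demands satisfy the hypothesis of Lemma 3 with $q=d$. So for at least a $(1-1/t)^{d-1}$ fraction of the level vectors, the leaf of $g_\ell$ containing $x$ lies inside $B^b$. Multiplying by $v_b$ and summing over the boxes that contain $x$ gives

$$\mathbb E_\ell\,g_\ell(x)\ge(1-1/t)^{d-1}f(x).$$

Together with $g_\ell\le f$, this proves the cover property.

We have $A=\log N+O(\log\log N)$ as $N\to\infty$. There are at most $(L+1)^d$ trees, each with at most $3^d2^L=\tilde O(N^t)$ leaves. The construction time is bounded in Appendix A. ∎

The hidden factors in Theorem 1 grow quickly with $d$. A variant of the construction removes them at the cost of a constant factor in the exponent.

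**Theorem 2.** *For all $N\ge2$, $d\ge1$ and $\rho\ge2$, a $\rho$-cover of an ensemble with $N$ nonnegative leaves can be built deterministically in time $d^{O(1)}N^{O(1+d/\log\rho)}$, where the implied constants are absolute. Hence there is a $\rho$-verifier with this running time.*

The proof is in Appendix B. As an application, suppose that less than a $\beta\le1/4$ share of a forest's vote is wrong at every point of a ball. Taking $\rho=1/(2\beta)$ certifies the forest on that ball in time $d^{O(1)}N^{O(1+d/\log(1/\beta))}$.

### 3.4 Verification Beyond Covers

**Factors close to one.** For small $\rho$, Theorem 1 is slower than the exact $O(N^{d/2})$ algorithm. That algorithm uses an observation from [16]: boxes that cut a cell in only one coordinate can be optimized one coordinate at a time. We combine this observation with Lemma 2. For $\rho>1$, let

$$c(\rho)=\frac{1-\rho^{-1/2}}{\ln\rho}<\frac12.$$

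For example, $c(2)<0.423$ and $c(50)<0.22$.

**Theorem 3.** *For every $\rho>1$ and $\eta>0$ there is a $d_0$ with the following property. For each fixed $d\ge d_0$, ensembles with nonnegative leaves have a deterministic $\rho$-verifier for box-shaped $S$ that runs in time $O(N^{(c(\rho)+\eta)d})$.*

*Proof.* For a leaf $R$ of $g_\ell$ and a point $x\in R$, let $h_\ell(x)$ be the total value of the boxes that contain $x$ and whose sides contain those of $R$ in all but at most one coordinate. Then $h_\ell\le f$. On $R$, the function $h_\ell$ is a sum of univariate step functions, so it can be maximized over $R\cap S$ in time $\tilde O(N)$.

Choose $0<\lambda<\ln\rho$ with $c(e^\lambda)\le c(\rho)+\eta/3$. Let $A$ be the least positive even integer with $2^A>N(1+A/2)^d$. Call $\ell\in\{0,\dots,A/2\}^d$ *cheap* if

$$\sum_i\ell_i\le(c(\rho)+2\eta/3)\,dA.$$

The algorithm maximizes $h_\ell$ over $S$ for every cheap $\ell$. It returns the best point, and $\rho$ times the best value. Building the trees directly, this takes time $\tilde O(N^{(c(\rho)+2\eta/3)d+1})$, which is within the stated bound when $d>3/\eta$.

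For correctness, draw the $\ell_i\in\{0,\dots,A/2\}$ independently with $\Pr[\ell_i\ge k]=e^{-\lambda k/A}$ for $0\le k\le A/2$. Then

$$\mathbb E\,\ell_i\le\int_0^{A/2}e^{-\lambda y/A}\,dy=c(e^\lambda)A.$$

By Hoeffding's inequality, $\ell$ fails to be cheap with probability at most $e^{-8\eta^2d/9}$. For large $d$, this is at most $e^{-\lambda}-1/\rho$.

Fix $x\in B^b$, put $a'_i=\min(a_i,A/2)$, and let $E$ be the event that $\ell_i\ge a'_i$ for all $i$. Each $a'_i$ is determined by the earlier levels, so

$$\mathbb E\prod_i\Big(\mathbf 1[\ell_i\ge a'_i]\,e^{\lambda a'_i/A}\Big)=1.$$

On $E$ we have $a'_i=\min(a_i,\ell_i)$, so Lemma 2 gives $\sum_ia'_i<A$. Hence $\Pr[E]\ge e^{-\lambda}$.

On $E$, a coordinate with $\ell_i<a_i$ has $a'_i=A/2$, so there is at most one such coordinate. Thus $b$ contributes to $h_\ell(x)$. With probability at least $1/\rho$, the vector $\ell$ is cheap and $b$ contributes. Summing over $b$ shows that some cheap $\ell$ has $h_\ell(x)\ge f(x)/\rho$. Taking $x$ to be a maximizer in $S$ proves (1). ∎

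**Graphs without their boxes.** Boxicity is hard to approximate [1], so it is natural to ask what can be done from the graph alone.

**Theorem 4.** *Let $G$ be a graph with $N$ vertices, nonnegative vertex weights and boxicity at most $d$, given without a box representation. A maximum weight clique can be approximated deterministically*

*(a) within a factor $2^{2^{O(d)}}$ in time $N^{O(1)}$;*

*(b) within a factor $(2\tau)^{8d/\tau}$ in time $N^{O(\tau\log d/\log\tau)}$, for every integer $4\le\tau\le2d$.*

The proof is in Appendix C. The combinatorial fact behind (a) is a form of the box-covering theorem of Bárány and Lehel [3].

## 4 Lower Bounds

We first show that the factor in Theorem 1 is nearly the best possible for covers of that size.

**Theorem 5.** *Fix $d\ge1$ and $t>1$, and suppose that*

$$1\le\rho<\frac1{33d^3}\Big(\frac t{t-1}\Big)^{d-1}.$$

*Then there is a $\delta>0$, and there are hard-voting forests on $d$ features with arbitrarily large $N$, for which every $\rho$-cover has size $\Omega(N^{t+\delta})$.*

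The proof is in Appendix D. The trees of the cover may use any thresholds and any leaf values.

The upper bounds depend on the splits being axis-parallel. To see this, fix $K\ge\rho d$ integer vectors $u_1,\dots,u_K$, any $d$ of which are linearly independent. Let the $k$-th oblique tree output one when $\langle u_k,x\rangle$ is one of the $O(M)$ values it takes on $\{1,\dots,M\}^d$, and zero otherwise. The sum $f$ has $N=O(M)$ leaves and equals $K$ on the grid. The set $\{f\ge d\}$ is finite, so a convex leaf of value at least $K/\rho$ is a single point. Every $\rho$-cover, even by oblique trees, therefore has $\Omega(N^d)$ leaves.

For arbitrary algorithms we use **Gap-ETH** [13, 15]. It states that there are constants $\epsilon,c_0,C>0$ such that no algorithm running in time $O(2^{c_0n})$ can distinguish the following two cases for a 3-CNF formula with $n$ variables and at most $Cn$ clauses:

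- the formula is satisfiable;
- no assignment satisfies more than a $1-\epsilon$ fraction of the clauses.

**Theorem 6.** *Under Gap-ETH there is a constant $c_1>0$ with the following property. For every fixed $d$ and $2\le\rho\le2^{c_1d}$, no algorithm running in time $O(N^{c_1d/\log\rho})$ distinguishes $v^*=1$ from $v^*<1/\rho$ for hard-voting forests and $\ell_\infty$ balls. In particular, there is no $\rho$-verifier with this running time.*

*Proof.* We use the standard steps of grouping variables and repeating a test. Let $s$ be the least integer with $(1-\epsilon)^s<1/\rho$. Then $s\le C_1\log\rho$, where $C_1$ depends only on $\epsilon$.

Divide the variables into $d$ blocks of size at most $\lceil n/d\rceil$. The leading binary digits of feature $i$ encode an assignment to block $i$, and $S=[0,1]^d$. For every $s$-tuple of clauses, build a tree that reads the at most $3s$ relevant blocks and outputs one exactly when all $s$ clauses hold. Let $f$ be the average of these trees.

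Then $f(x)$ is the $s$-th power of the fraction of clauses satisfied by $x$. So $v^*=1$ in the first case and $v^*<1/\rho$ in the second. Both $N$ and the construction time are at most $n^{O(1)}2^{3sn/d}$.

Set $c_1=c_0/(4C_1)$. Since $c_1d/\log\rho\ge1$, the construction and the supposed algorithm together take time $n^{O(1)}2^{3c_0n/4}$. This contradicts Gap-ETH. ∎

For larger $\rho$, a verifier still needs linear time, since a single leaf may carry the whole score. Together with Theorem 2, this shows that under Gap-ETH the optimal exponent for $\rho$-verification is $\Theta(1+d/\log\rho)$, for all $d\ge1$ and $\rho\ge2$.

## Appendix A: Construction Time in Theorem 1

Regard each box as the point $(l^b_1,r^b_1,\dots,l^b_d,r^b_d)$ in $2d$ dimensions. After $\tilde O(N)$ preprocessing, a range tree returns the number, or the total value, of the points in an orthogonal range in time $\tilde O(1)$ [4].

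We do not store the weights. The multiplier of $w_b$ in (2) equals

$$2^{\ell_i}\,\mathbf 1[I^b_i\cap J\ne\emptyset]-\sum_{k<\ell_i}2^k\,\mathbf 1[J_k\subseteq I^b_i].$$

Each indicator describes an orthogonal range in $(l^b_i,r^b_i)$. Multiplying over the earlier stages expresses $w_b$ as a linear combination of at most $(L+1)^d$ range indicators.

Hence $W$ and any value $\phi(z)$ can be computed in time $\tilde O(1)$. Each cell boundary is found by binary search over the sorted endpoints, and each leaf value is one range sum. The cost is $\tilde O(1)$ per node. ∎

## Appendix B: Proof of Theorem 2

If $N\le\rho$, turn each leaf into a separate tree that equals $v_b$ on $B^b$ and zero elsewhere. This is a $\rho$-cover of size at most $(2d+1)N$. So assume $N>\rho$. Then $2^d\le N^{d/\log\rho}$, and factors $2^{O(d)}$ are within the stated bound.

**Construction.** Each box is defined by $2d$ one-sided constraints, and we use one stage for each. Let $u=\lceil d/\log N\rceil$, and start with unit weights.

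At a node of stage $i$, let $\psi(z)\in[0,1]$ be the fraction of the weight whose $i$-th constraint is violated when the relevant feature equals $z$. This function is monotone, and the sets of violated constraints are nested as $z$ varies. The level-$k$ cells are now the level sets of $\lfloor u4^k\psi\rfloor$. A level-$0$ cell contains at most $4^k$ level-$k$ cells. Its *index* is the value of $\lfloor u\psi\rfloor$ on it.

The children of the node are the level-$\ell_i$ cells $J$. We update weights as in (2), with $I^b_i$ replaced by the half-line on which the $i$-th constraint of $b$ holds. Demands and leaf values are defined as before, and leaves with empty regions are discarded.

**Weights.** Suppose $J$ lies in the level-$0$ cell of index $j$. The boxes whose constraint fails throughout that cell have weight at least $jW/u$, and their new weight is zero. The boxes whose constraint is not constant on $J_k$ have weight less than $4^{-k}W/u$. The new total is therefore at most

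$$W\Big(1-\frac ju+\frac1u\sum_{k\ge0}2^k4^{-k}\Big)\le We^{(2-j)/u}.$$

After stages with indices $j_1,\dots,j_i$, the total weight is at most

$$N\exp\big((4d-j_1-\dots-j_i)/u\big).\tag{3}$$

**Tightness.** Since $d/u\le\log N$, the quantity (3) is less than $N^7$. As in Lemma 2, it follows that $\sum_i\min(a_i,\ell_i)<A$, where $A=\lceil7\log N\rceil$.

Let $t=\lceil1+2d/\ln\rho\rceil$ and $L=tA$, and use all level vectors of length $2d$ with sum $L$. By Lemma 3, each box containing $x$ contains the leaf of $x$ for a fraction at least

$$(1-1/t)^{2d-1}\ge e^{-2d/(t-1)}\ge1/\rho$$

of these vectors. So the trees form a $\rho$-cover.

**Size and time.** Weights are integers. By (3), a node of positive weight has

$$j_1+\dots+j_i\le4d+u\ln N=O(d+\log N).$$

There are $2^{O(d+\log N)}$ such index sequences of length at most $2d$, and each corresponds to at most $4^L$ nodes of one tree. Every node has at most $N+1$ children, and these can be computed directly in time $(dN)^{O(1)}$. There are at most $2^{L+2d}$ level vectors. The total size and time are $2^{O(d+L)}N^{O(1)}=N^{O(1+d/\log\rho)}$. ∎

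## Appendix C: Proof of Theorem 4

Write $\Gamma[w]$ for the closed neighborhood of a vertex $w$. For a nonempty clique $U$, let

$$\Gamma_U=\bigcap_{u\in U}\Gamma[u],\qquad\operatorname{cl}(U)=\{w:\Gamma_U\subseteq\Gamma[w]\}.$$

The set $\operatorname{cl}(U)$ is a clique. Indeed, for $w,w'\in\operatorname{cl}(U)$ we have $U\subseteq\Gamma_U\subseteq\Gamma[w]$, so $w\in\Gamma_U\subseteq\Gamma[w']$. The algorithm returns the heaviest $\operatorname{cl}(U)$ over all cliques $U$ up to a prescribed size.

For the analysis, fix a box representation. Pairwise intersecting boxes have a common point [11, Lemma 1]. So the box of every vertex of $\Gamma_U$ meets $\bigcap_{u\in U}B^u$. It follows that $w\in\operatorname{cl}(U)$ whenever $B^w\supseteq\bigcap_{u\in U}B^u$.

Give each box the $2d$ *scores* $l_1,-r_1,\dots,l_d,-r_d$. The containment holds if each score of $w$ is at most the corresponding score of some member of $U$. Let $Q$ be an optimal clique, which we may assume has positive weight. All sampling below is proportional to weight.

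**(a)** Let $R=2^{2^{2d-1}}+1$. Sort any $R$ boxes by their first score and apply the Erdős–Szekeres theorem to the other $2d-1$ scores in turn. This gives three boxes that are weakly monotone in every score. The middle one contains the intersection of the other two.

Apply this to $R$ independent samples from $Q$. By a union bound over ordered triples, three independent samples $u,u',w$ satisfy $B^w\supseteq B^u\cap B^{u'}$ with probability at least $R^{-3}$. Hence some $\operatorname{cl}(\{u,u'\})$ has at least an $R^{-3}$ fraction of the weight of $Q$.

**(b)** Maintain sets $U,Q'\subseteq Q$ and a set $E$ of *active* scores. The invariant is that in every inactive score, no member of $Q'$ exceeds all members of $U$. Initially $U$ is empty, $Q'=Q$, and all $2d$ scores are active.

While $|E|>\tau$, consider $\tau$ independent samples from $Q'$. By symmetry, a further sample strictly exceeds all of them in a given score with probability at most $1/(\tau+1)$. By averaging and Markov's inequality, we can fix the $\tau$ samples so that members carrying at least half the weight of $Q'$ exceed them in at most $2|E|/\tau$ active scores. Add these samples to $U$.

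There are at most $(e\tau/2)^{2|E|/\tau}$ subsets of $E$ of size at most $2|E|/\tau$. Group the members just found by the subset in which they exceed the samples. Replace $Q'$ by the heaviest group, and $E$ by its subset. This preserves the invariant.

When $|E|\le\tau$, add to $U$ a maximizer in $Q'$ of each active score. Then $Q'\subseteq\operatorname{cl}(U)$.

A round loses a factor at most $2(e\tau/2)^{2|E|/\tau}\le(2\tau)^{2|E|/\tau}$ in weight. Each round divides $|E|$ by at least $\tau/2\ge2$, so the values of $|E|$ sum to at most $4d$. The total loss is at most $(2\tau)^{8d/\tau}$, and $|U|=O(\tau\log d/\log\tau)$. ∎

## Appendix D: Proof of Theorem 5

Let $\kappa=t/(t-1)$ and $s=\lceil2d^2\kappa\rceil\le3d^2\kappa$. Since $\sum_{j=0}^d\binom dj(t-1)^{-j}=\kappa^d$, some $j$ satisfies

$$\binom dj(t-1)^{-j}\ge\frac{\kappa^d}{d+1}.$$

The hypothesis gives $\kappa^d>33d^3$, so $j\ge1$. Let $\mathcal A$ be the set of vectors in $\mathbb Z^d_{\ge0}$ with sum $s$ and exactly $j$ nonzero entries.

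**Lemma 4.** *If $c\in\mathbb Z^d_{\ge0}$ and $\sum_ic_i\le ts$, then fewer than $|\mathcal A|/\rho$ vectors $a\in\mathcal A$ satisfy $a\le c$ coordinatewise.*

*Proof.* Let $\lambda=1+j/((t-1)s)$. Put $\omega(0)=1$, and $\omega(k)=\lambda^k(1-1/\lambda)$ for $k\ge1$. Then $\sum_{k\le m}\omega(k)=\lambda^m$, so

$$\sum_{0\le a\le c}\ \prod_i\omega(a_i)\le\lambda^{ts}.$$

Every $a\in\mathcal A$ has $\prod_i\omega(a_i)=\lambda^s(1-1/\lambda)^j$. The number of $a\in\mathcal A$ with $a\le c$ is therefore at most

$$\lambda^{(t-1)s}(1-1/\lambda)^{-j}\le\Big(\frac{e((t-1)s+j)}j\Big)^j=:Z.$$

On the other hand, $j!\le ej(j/e)^j$ gives

$$|\mathcal A|=\binom dj\frac js\binom sj\ge\binom dj\frac1{es}\Big(\frac{e(s-j)}j\Big)^j.$$

We have

$$\frac{s-j}{(t-1)s+j}\ge\frac{1-j\kappa/s}{t-1}\qquad\text{and}\qquad\Big(1-\frac{j\kappa}s\Big)^j\ge1-\frac{j^2\kappa}s\ge\frac12.$$

Hence

$$\frac{|\mathcal A|}Z\ge\frac1{2es}\binom dj(t-1)^{-j}\ge\frac{\kappa^{d-1}}{6e\,d^2(d+1)}\ge\frac{\kappa^{d-1}}{33d^3}>\rho.\qquad∎$$

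**The forest.** A dyadic interval of depth $m$ is an interval $(k2^{-m},(k+1)2^{-m}]\subseteq(0,1]$. For $z$ in this interval, let $\operatorname{bit}_m(z)=k\bmod2$.

Let $h$ be a large integer. For each $a\in\mathcal A$, take a tree that divides feature $i$ into the $2^{ha_i}$ dyadic intervals of depth $ha_i$ and outputs

$$T_a(x)=\prod_{i:\,a_i\ge1}\operatorname{bit}_{ha_i}(x_i).$$

The outermost leaves extend the tree to $\mathbb R^d$. Let $f$ be the average of these trees. It has $N=|\mathcal A|2^{hs}$ leaves.

Let $X\subseteq(0,1]^d$ be the set of points whose bits $h,2h,\dots,sh$ equal one in every coordinate. Then $X$ has volume $2^{-ds}$, and $f=1$ on $X$.

**Useful leaves are small.** In a $\rho$-cover, every point of $X$ lies in a leaf of value at least $1/\rho$. Let $R=R_1\times\dots\times R_d$ be the intersection of such a leaf with $(0,1]^d$. Then $f\ge1/\rho$ on $R$.

Let $c_i$ be the least $m\in\{0,\dots,s-1\}$ such that $R_i$ contains a dyadic interval of depth $h(m+1)-1$. If there is none, let $c_i=s$. When $c_i\ge1$, the interval $R_i$ contains no dyadic interval of depth $hc_i-1$, so its length is at most $4\cdot2^{-hc_i}$. This bound also holds when $c_i=0$.

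For each $i$, we can choose $x_i\in R_i$ whose bits $h(c_i+1),\dots,hs$ are all zero. At the resulting point, $T_a(x)=0$ unless $a\le c$. Since $f(x)\ge1/\rho$, Lemma 4 gives $\sum_ic_i\ge\lfloor ts\rfloor+1$. Therefore

$$\operatorname{vol}(R)\le4^d\,2^{-h(\lfloor ts\rfloor+1)}.$$

These leaves cover $X$, so there are at least $2^{-ds}4^{-d}2^{h(\lfloor ts\rfloor+1)}$ of them. As $h\to\infty$, this is $\Omega(N^{t+\delta})$ with $\delta=(\lfloor ts\rfloor+1)/s-t>0$. ∎
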